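\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\newcommand\E{\mathbb{E}}
\newcommand\PP{\mathbb{P}}
\newcommand\e{\mathrm{e}}
\newcommand\la{\lambda}
\newcommand\eps{\epsilon}
\newcommand\D{\mathcal{D}}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\title{Implied Liquidity Freezes in Optimal Consumption-Investment Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
We ask what the portfolio of a Merton investor reveals about the liquidity freezes she fears. Freezes arrive at a constant rate, without price jumps, and have independent durations with an arbitrary common law. During a freeze the stock cannot be traded and earns the riskless rate, consumption is paid from cash, and news about the reopening may arrive in any manner. For log utility we find all possible demand curves. As a function of the premium she forgoes, the investor's stock-to-cash ratio can be precisely any positive concave function with an asymptote of positive slope. Each such curve comes from exactly one model in which durations are announced at the outset. The curves that occur without news are the \emph{operator} concave ones with a simple pole at infinity, and they determine the frequency and the duration law through the Markov--Krein correspondence. For power utility with a positive effective discount rate, the value function at the start of a freeze is still a mixture of those for announced freezes. Without news, the interior solutions of the Bellman equation over a range of drifts and volatilities again identify frequency and law.
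\end{abstract}

\maketitle

\section{Introduction}
The investor of \cite{Merton} can sell stock whenever she needs money. A sizeable literature examines what happens when she cannot. Trading may be blocked until a known date \citep{ST}, confined to random times \citep{PT,APW}, or interrupted by occasional breakdowns \citep{DKS}. In the model of \cite{LM}, LM hereafter, the market alternates between liquid and frozen spells of exponential length, and consumption in a frozen spell must be paid from cash. LM solve this problem explicitly for log utility and show how the threat of a \emph{cash crunch} lowers the demand for stock. A general regime-switching framework was subsequently developed by \cite{GGP}.

In all these models the law of the interruptions is an input. As LM point out, it is a hard input to estimate, since major freezes are rare. The closures they list lasted anywhere from an hour to several months. Closures also differ in what the investor is told: some come with a reopening date, while others end without warning.

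In this paper we reverse the question. Suppose that we watch the agent only while the market is \emph{open}, and record how her holdings respond to the expected return. Which responses can be explained by freezes? Can the frequency and the duration law be read from them? We keep the setting of the explicit results of LM, in which the frozen stock earns the riskless rate, and we switch off price jumps in order to isolate illiquidity. In exchange we allow any duration law and any flow of news during a freeze.

For log utility the answer is complete. Let $\pi^*$ be the agent's fraction of wealth in stock and let $\hat\pi$ be the Merton fraction. We plot the stock-to-cash ratio $q=\pi^*/(1-\pi^*)$ against the forgone premium $\nu=\sigma^2\pi^*(\hat\pi-\pi^*)$. The possible curves $q(\nu)$ are exactly the positive concave functions with an asymptote of positive slope (Theorem \ref{thm:all}). Each of them is produced by a unique model with announced durations. Thus uncertainty about the length of a freeze, however it is resolved, has the same effect on liquid-regime behavior and welfare as a suitable change in the law of announced freezes. If no news is ever released, the curves are exactly the positive \emph{operator} concave functions with a simple pole at infinity (Theorem \ref{thm:silent}). Among such models, any arc of the curve determines the frequency and the whole duration law. Three observations can suffice to refute the hypothesis of no news.

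Two of these conclusions have counterparts for power utility $c^\gamma/\gamma$, provided $\rho>\gamma r$, where $\rho$ is the discount rate and $r$ the interest rate. The value function at the start of a freeze is always a mixture of those for announced freezes (Theorem \ref{thm:mix}). Without news, interior solutions of the Bellman equation on any set of drifts and volatilities of positive measure identify the frequency and the law (Theorem \ref{thm:hara}). No closed-form solution is needed.

Our model is that of LM, and we know of no earlier inverse result for it or for its relatives. The inverse Merton problems of \cite{HH} and \cite{CHO} recover preferences in frictionless markets, while \cite{KP} identify beliefs about payoffs from asset demand. Spending down a stock while awaiting relief at an uncertain date goes back to \cite{DH}, and the effect of information on saving to \cite{Epstein}. Our backward induction is in the spirit of \cite{CK}, although it propagates a different property. The analytic tool behind Theorem \ref{thm:silent} is the classical exponential representation of Stieltjes transforms \citep{AD,KN}, also called the Markov--Krein correspondence \citep{Kerov}. What is new here is that freeze laws parametrize exactly its compactly supported data on the half-line.

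Section \ref{sec:market} sets up the market and reduces a general freeze to announced ones. Section \ref{sec:log} characterizes the demand curves of the log investor and compares different flows of news. Section \ref{sec:hara} treats power utility. Examples are in Section \ref{sec:examples} and closing comments in Section \ref{sec:conclusion}. Two proofs are deferred to the Appendix.

\section{Market with General Liquidity Freezes}\label{sec:market}
The market is either liquid ($M_t=0$) or frozen ($M_t=1$), and $M_0=0$. The stock price is continuous and follows
\[
dS_t/S_t=\mu\,dt+\sigma\,dW_t\quad\text{if }M_t=0,\qquad dS_t/S_t=r\,dt\quad\text{if }M_t=1,
\]
where $\sigma>0$. In the notation of LM, $\alpha=r$ and $L=0$. Liquid spells are exponential with rate $\la\in(0,\infty)$. Each freeze is a fresh copy of a filtered probability space carrying a stopping time $T\in(0,\infty]$. Here $T$ is the duration, and the filtration $\mathbb G=(\mathcal G_t)$ records what the agent learns in the first $t$ units of time of the freeze. The copies, the liquid spells and $W$ are independent, and nothing about a freeze is observed before it starts.

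We call $(\la,\mathbb G,T)$ a \emph{mechanism}. It is \emph{announced} if $T$ is $\mathcal G_0$-measurable. It is \emph{silent} if $\mathbb G$ is generated by $1_{\{T\le t\}}$, in which case every plan is deterministic until the market reopens. Within each of these two classes we identify mechanisms having the same $\la$ and the same law of $T$. The model of LM is silent with exponential $T$.

\subsection{Wealth Dynamics}
The agent chooses a predictable fraction $\pi_t\in[0,1]$ to hold in stock while the market is liquid. She consumes at rate $k_tX_t$, where $k>0$ is progressive and locally integrable. Her wealth obeys
\[
dX_t/X_t=(r-k_t)\,dt+1_{\{M_t=0\}}\pi_t\bigl((\mu-r)\,dt+\sigma\,dW_t\bigr),\qquad X_0=x .
\]
Shares cannot be traded during a freeze and cash must stay nonnegative. For a freeze starting at time $\vartheta$, this means
\begin{equation}\label{eq:budget}
\int_\vartheta^{\vartheta+T}k_t\,dt\le-\log\pi_\vartheta .
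\end{equation}
The value function is $V^0(x)=\sup\E\int_0^\infty\e^{-\rho t}u(k_tX_t)\,dt$ with $\rho>0$. We take $u(c)=c^\gamma/\gamma$ with $\gamma<1$, read as $\log c$ when $\gamma=0$. Throughout we assume $\rho>\gamma r$ and write
\[
R\triangleq1-\gamma,\qquad\kappa\triangleq(\rho-\gamma r)/R,\qquad\hat\pi\triangleq(\mu-r)/(R\sigma^2).
\]

\subsection{Consumption during a Freeze}
Suppose that a freeze finds the agent with wealth $x$, of which $y\in(0,x)$ is cash. Suppose also that she values wealth at reopening by $b\,u(\cdot)$ for some $b>0$. For log utility $b=1/\rho$ and an additive constant is ignored. We change the clock to $s=1-\e^{-\kappa t}$, put $\tau=1-\e^{-\kappa T}\in(0,1]$, and write the consumption rate as $\kappa\e^{(r-\kappa)t}c_s$. Her value then equals $\kappa^{-R}\Phi(y,x)$, up to an additive constant when $\gamma=0$, where
\begin{equation}\label{eq:Phi}
\Phi(y,x)\triangleq\sup\Bigl\{\E\Bigl[\int_0^\tau u(c_s)\,ds+U\Bigl(\tau,x-\int_0^\tau c_s\,ds\Bigr)\Bigr]:\ \int_0^\tau c_s\,ds\le y\Bigr\}.
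\end{equation}
The supremum is over positive progressive plans, and
\[
U(s,x)\triangleq d(s)\,u\bigl(x/d(s)\bigr),\qquad d(s)\triangleq\kappa b^{1/R}(1-s),\qquad U(1,x)\triangleq0 .
\]
The function $U$ is continuous on $[0,1]\times(0,\infty)$. The function $\Phi$ is finite, concave, and nondecreasing in $y$.

Let $\Phi_s$ be the value \eqref{eq:Phi} when $\tau\equiv s\in[0,1]$. The optimal plan is then the constant $\min\{y/s,\,x/(s+d(s))\}$. Denote by $\D$ the derivative in the direction $(1,1)$, that is, the marginal utility of extra cash. Then
\begin{equation}\label{eq:Phis}
\D\Phi_s=\max\Bigl\{\frac sy,\frac{s+d(s)}x\Bigr\}^R,\qquad
\partial_y\Phi_s=\Bigl(\Bigl(\frac sy\Bigr)^R-\Bigl(\frac{d(s)}{x-y}\Bigr)^R\Bigr)^+ .
\end{equation}

\begin{thm}\label{thm:mix}
For every $(\mathbb G,T)$, and $\gamma$, $\rho$, $b$ as above, there is a unique finite measure $G$ on $[0,1]$ such that
\[
\Phi(y,x)=\int_{[0,1]}\Phi_s(y,x)\,G(ds),\qquad0<y<x .
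\]
For log utility, $G$ is a probability measure with mean $\E\tau$.
\end{thm}

For an announced freeze $G$ is simply the law of $\tau$. The theorem says that a single measure $G$ serves for all cash levels even when the agent must act before learning $\tau$. In particular, $\Phi$ is continuously differentiable.

The proof, given in the Appendix, is a backward induction built on the next lemma. Say that a concave function $\Psi$ on $\{0<y<x\}$ has \emph{property} (N) if
\[
\D\Psi(y,x)=N(y^{-R},x^{-R})
\]
for some $N:[0,\infty)^2\to[0,\infty)$ that is convex, positively homogeneous and nondecreasing in each argument. Taking expectations clearly preserves (N). The point is that optimizing consumption does too.

\begin{lemma}\label{lem:step}
If $\Psi$ has property (N) and $\delta>0$, then so does
\[
\tilde\Psi(y,x)\triangleq\sup_{0<c<y/\delta}\{\delta u(c)+\Psi(y-\delta c,x-\delta c)\}.
\]
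\end{lemma}

\begin{proof}
The function $\tilde\Psi$ is finite and concave. On $[0,\delta^{-R})$ put $\omega(p)=p(1-\delta p^{1/R})^{-R}$. Since $\omega'(p)=(1-\delta p^{1/R})^{-R-1}$, this function is increasing and convex. Hence
\[
\mathcal K\triangleq\{p\in[0,\delta^{-R})^2:\ N(\omega(p_1),\omega(p_2))\le1\}
\]
is convex, is closed under decreasing either coordinate, and contains a neighborhood of the origin in the quadrant. Its gauge $\tilde N(p)=\inf\{t>0:p/t\in\mathcal K\}$ is therefore finite, convex, homogeneous and nondecreasing.

The $c$-derivative of the expression being maximized is
\[
\delta c^{-R}\bigl[1-N\bigl(\omega(c^Ry^{-R}),\omega(c^Rx^{-R})\bigr)\bigr].
\]
So the expression rises up to $c^*=\tilde N(y^{-R},x^{-R})^{-1/R}\le y/\delta$ and falls afterwards. Replacing $c$ by $c+\eps/\delta$ and letting $c\uparrow c^*$, we get for small $|\eps|$
\[
\tilde\Psi(y+\eps,x+\eps)-\tilde\Psi(y,x)\ge\delta u(c^*+\eps/\delta)-\delta u(c^*).
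\]
The left side is concave in $\eps$, the right side is smooth, and both vanish at $0$. As in \cite{BS}, it follows that $\D\tilde\Psi=u'(c^*)=\tilde N(y^{-R},x^{-R})$.
\end{proof}

\section{Log Utility}\label{sec:log}
Let $u=\log$, so that $\kappa=\rho$ and $d(s)=1-s$. The cost of entering a freeze with a fraction $\pi$ in stock is $H(\pi)\triangleq-\Phi(1-\pi,1)$, with $H(0)=0$ and $H(1)=\infty$. Put $K_t=\int_0^tk$. Substituting $c_s=(k_t/\rho)\e^{\rho t-K_t}$ in \eqref{eq:Phi} and integrating by parts gives
\begin{equation}\label{eq:H}
H(\pi)=\min\Bigl\{\E\int_0^T\rho\e^{-\rho t}\psi(k_t/\rho)\,dt:\ K_T\le-\log\pi\Bigr\},\qquad\psi(v)\triangleq v-1-\log v .
\end{equation}
For $\pi<1$ the minimum is attained. Indeed, by \cite{Komlos}, averages along a subsequence of a minimizing sequence converge almost everywhere, and Fatou's lemma applies to both cost and constraint. Truncation shows that we may take $k\le\rho$.

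The next proposition extends the liquid-regime part of Theorem 1 of LM, for $L=0$, to all mechanisms. It is verified in the Appendix.

\begin{prop}\label{prop:verify}
Let $\zeta(\pi)\triangleq(\mu-r)\pi-\frac12\sigma^2\pi^2-\la H(\pi)$. In the liquid regime it is optimal to consume $\rho X_t$ and to hold the unique maximizer $\pi^*\in[0,1)$ of $\zeta$. Moreover,
\[
\rho V^0(x)=\log(\rho x)+\frac r\rho-1+\frac{\zeta(\pi^*)}{\rho+\la\E\tau}.
\]
\end{prop}

As $\mu$ varies, $\pi^*$ takes every value in $(0,1)$. To each such observation we attach the two numbers
\begin{equation}\label{eq:obs}
q\triangleq\frac{\pi^*}{1-\pi^*},\qquad\nu\triangleq\pi^*(\mu-r-\sigma^2\pi^*).
\end{equation}
The first-order condition reads $\nu=\la\pi^*H'(\pi^*)$. By Theorem \ref{thm:mix} and \eqref{eq:Phis},
\begin{equation}\label{eq:nu}
\nu(q)=\la\int_{[0,1]}\bigl(sq-(1-s)\bigr)^+G(ds).
\end{equation}
This function does not involve $\mu$, $\sigma$ or $r$. It vanishes on some interval $[0,q_0]$ with $q_0\ge0$ and then increases strictly to infinity. We call its inverse $q(\nu)$, $\nu>0$, the \emph{demand curve}. It is the map $\mu\mapsto\pi^*$ written in the coordinates \eqref{eq:obs}.

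\begin{thm}\label{thm:all}
For log utility, a function $q:(0,\infty)\to(0,\infty)$ is the demand curve of some mechanism if and only if it is concave and has an asymptote of positive slope at infinity. Each such function is the demand curve of exactly one announced mechanism. Its rate $\la'$ and duration $T'$ are given by
\begin{equation}\label{eq:implied}
\la'\,\PP(T'\ge t)=\frac{d^+}{d\pi}\Bigl[(1-\pi)\,\nu\Bigl(\frac\pi{1-\pi}\Bigr)\Bigr]_{\pi=\e^{-\rho t}},\qquad t>0 .
\end{equation}
Mechanisms with the same demand curve have the same $V^0$ for all $\mu$, $\sigma$, $r$.
\end{thm}

Formula \eqref{eq:implied} plays the role that the formula of \cite{BL} plays for option prices. It assigns an \emph{implied} freeze law to every demand curve. This law need not be the true one, but it reproduces the agent's liquid-regime policy and her welfare exactly.

\begin{proof}
By \eqref{eq:nu}, $\nu(\cdot)$ is convex and has an asymptote of slope $\la\int s\,G(ds)=\la\E\tau>0$. Its inverse therefore has the stated properties.

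Conversely, let $q(\cdot)$ have these properties. Then it is strictly increasing. Its inverse, extended by zero to $[0,q(0+)]$, is convex, vanishes at $0$ and has an asymptote. Hence $\nu(q)=\int_{[0,\infty)}(q-v)^+\varrho(dv)$ for a unique nonzero measure $\varrho$, and $\int(1+v)\,\varrho(dv)<\infty$. Let $\Pi$ be the image of $(1+v)\varrho(dv)$ under $s=1/(1+v)$. It is the unique finite measure on $(0,1]$ with
\[
\nu(q)=\int\bigl(sq-(1-s)\bigr)^+\Pi(ds).
\]
By \eqref{eq:nu}, an announced mechanism has this curve exactly when $\la'\PP(\tau'\in\cdot)=\Pi$. In that case $(1-\pi)\nu=\la'\E(\pi-\e^{-\rho T'})^+$, which gives \eqref{eq:implied}.

Finally, the curve determines $\la H$ by integration and $\la\E\tau$ by its asymptotic slope. These two determine $V^0$ by Proposition \ref{prop:verify}.
\end{proof}

\subsection{Silent Freezes}
Recall that $q$ is \emph{operator concave} if $q(\frac{A+B}2)-\frac12(q(A)+q(B))$ is positive semidefinite for all positive definite matrices $A,B$ of the same size. Below, $\pi_\circ=3.14\ldots$ denotes the usual constant.

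\begin{thm}\label{thm:silent}
For log utility and $q:(0,\infty)\to(0,\infty)$, the following are equivalent.
\begin{enumerate}
\item[(a)] $q$ is the demand curve of a silent mechanism.
\item[(b)] $1/q(\nu)=\int m(dv)/(v+\nu)$ for a nonzero finite measure $m$ with compact support in $[0,\infty)$.
\item[(c)] $q$ is operator concave and has a simple pole at infinity, in the sense that for large $\nu$ the ratio $q(\nu)/\nu$ is a convergent power series in $1/\nu$ with positive constant term.
\end{enumerate}
The silent mechanism is unique. To recover it, continue $q$ analytically and put, for almost every $v>0$,
\[
\xi(v)=\frac1{\pi_\circ}\lim_{\eps\downarrow0}\arg\frac{q(-v+i\eps)}{1+q(-v+i\eps)} .
\]
Then $\la$ is the right end of the support of $\xi$, and for $t\ge0$, $v>0$,
\begin{equation}\label{eq:invert}
\la\e^{-\rho t}\PP(T>t)>v\quad\Longleftrightarrow\quad\rho t<\int_v^\infty\xi(v')\,\frac{dv'}{v'} .
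\end{equation}
\end{thm}

By analyticity, any arc of the curve determines a silent mechanism. The function $\xi$ has a simple meaning. If $T$ has hazard rate $h(t)$, then $\xi=\rho/(\rho+h(t))$ at the point $v=\la\e^{-\rho t}\PP(T>t)$. The restriction $0\le\xi\le1$ in the Markov--Krein correspondence thus says just that hazard rates are nonnegative.

\begin{proof}
{\it Step 1: the forward problem.} Put $w(t)=\la\e^{-\rho t}\PP(T>t)$. Since plans are deterministic, $\la H(\pi)$ is the minimum of $\int\rho w\,\psi(k/\rho)\,dt$ subject to $\int k\,dt\le-\log\pi$, both integrals being over $\{w>0\}$. For $\nu>0$ the Lagrangian $\rho w\psi(k/\rho)+\nu k$ is minimized pointwise by $k=\rho w/(w+\nu)$, and this plan has finite cost. (The same form appears in the constrained survival estimator of \cite{TG}.) Define
\begin{equation}\label{eq:z}
z(\nu)\triangleq\rho\int_0^\infty\frac{w(t)}{w(t)+\nu}\,dt .
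\end{equation}
Then $\pi=\e^{-z(\nu)}$ minimizes $\la H(\pi)-\nu\log\pi$, so $\la\pi H'(\pi)=\nu$ there. In other words,
\begin{equation}\label{eq:MK}
1+1/q(\nu)=\e^{z(\nu)} .
\end{equation}

{\it Step 2: mechanisms correspond to functions $\xi$.} Silent mechanisms correspond one-to-one to right-continuous $w\ge0$ with $w(0)>0$ and $\e^{\rho t}w(t)$ nonincreasing. Define $t(v)$ for $v>0$ by the equivalence $w(t)>v\Leftrightarrow t<t(v)$. The monotonicity condition says that $w(t)\le v$ implies $w(t+h)\le v\e^{-\rho h}$ for $h>0$. This is the same as
\[
0\le t(v\e^{-\rho h})-t(v)\le h\qquad\text{for all }v,h>0 .
\]
Also, $t(v)>0$ exactly when $v<\la$. These conditions hold if and only if $\rho t(v)=\int_v^\infty\xi(v')\,dv'/v'$ for a measurable $\xi:(0,\infty)\to[0,1]$ whose support ends at $\la$. Conversely, any such $t(\cdot)$ defines $w(t)=\sup\{v:t(v)>t\}$, with $\sup\emptyset=0$. Thus \eqref{eq:invert} is a bijection between silent mechanisms and nonzero functions $0\le\xi\le1$ of bounded support, taken up to null sets. By Fubini's theorem,
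\[
z(\nu)=\int_0^\infty\frac{\nu\,\rho t(v)}{(v+\nu)^2}\,dv=\int_0^\infty\frac{\xi(v)}{v+\nu}\,dv .
\]

{\it Step 3: the Markov--Krein correspondence.} Let $\mathcal S$ be the class of functions that are holomorphic off some interval $[-\Lambda,0]$, vanish at infinity, are real on the rest of the real axis, and have nonpositive imaginary part in the upper half-plane. We use two classical facts \citep{AD,KN}. First, $\mathcal S$ consists exactly of the transforms $\int m(dv)/(v+\nu)$ of finite measures with compact support in $[0,\infty)$. Second, the measure of $z\in\mathcal S$ has a density $\xi\le1$ if and only if $\operatorname{Im}z\ge-\pi_\circ$ in the upper half-plane, and then $\pi_\circ\xi(v)=-\lim_{\eps\downarrow0}\operatorname{Im}z(-v+i\eps)$ almost everywhere.

The map $z\mapsto\e^z-1$ sends this subclass into $\mathcal S$. Its inverse is $f\mapsto\log(1+f)$, with the principal branch and with $\Lambda$ enlarged so that $|f|<1$ on $(-\infty,-\Lambda)$. So the map is a bijection onto $\mathcal S$. Together with \eqref{eq:MK} and Step 2, this proves (a)$\Leftrightarrow$(b), uniqueness, and the formula for $\xi$.

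{\it Step 4: operator concavity.} A positive function on $(0,\infty)$ is operator concave if and only if it is operator monotone. By Loewner's theorem, a nonconstant function is operator monotone if and only if it continues analytically to a self-map of the upper half-plane \citep[Theorems V.2.5 and V.4.7]{Bhatia}. So (b) implies (c), the expansion coming from the compact support of $m$. Under (c), the continuation of $q$ to $\mathbb C\setminus(-\infty,0]$ has no zeros and agrees with the series for large $|\nu|$. Hence $1/q\in\mathcal S$, which is (b).
\end{proof}

The theorem also has consequences for finitely many observations.

\begin{cor}\label{cor:finite}
Consider silent mechanisms and log utility.
\begin{enumerate}
\item[(i)] The function $\nu/q(\nu)$ is concave.
\item[(ii)] A mechanism in which $T$ takes $n$ values is determined, among all silent mechanisms, by any $2n+1$ points of its demand curve.
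\end{enumerate}
\end{cor}

\begin{proof}
Part (i) holds because $\nu/(v+\nu)$ is concave in $\nu$. In (ii), $\xi$ is the indicator of $n$ disjoint intervals $[a_i,b_i]$. So $\e^{z}=\prod_i(\nu+b_i)/(\nu+a_i)$, and $m$ is carried by the points $a_i$. Suppose the transform of another measure $\tilde m$ agrees with that of $m$ at $\nu_0,\dots,\nu_{2n}$. By partial fractions, $m$ and $\tilde m$ give the same integral to $p(v)/\prod_j(v+\nu_j)$ for every polynomial $p$ of degree at most $2n$. The choice $p=\prod_i(v-a_i)^2$ shows that $\tilde m$ is carried by the $a_i$. Interpolating polynomials then give $\tilde m=m$.
\end{proof}

\subsection{The Effect of News}
We now fix $\la$ and the law of $T$ and let only the filtration vary. Superscripts mark the silent and the announced mechanism with these data.

\begin{prop}\label{prop:news}
For log utility and every filtration,
\[
q^{\rm sil}\le q\le q^{\rm ann}\qquad\text{and}\qquad0\le H(\pi)-H^{\rm ann}(\pi)\le\e^{1-\e},\quad0<\pi<1 .
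\]
The constant $\e^{1-\e}$ is the smallest that works for all duration laws.
\end{prop}

So the agent holds the most cash under silence and the least under full disclosure. The inequality $q\le q^{\rm ann}$ says that the implied law bounds the true one:
\[
\la\E(\pi-\e^{-\rho T})^+\le\la'\E(\pi-\e^{-\rho T'})^+\qquad\text{for all }\pi\in(0,1).
\]
The last bound says that being told the length of the current freeze is never worth more than a proportional cut of $1-\exp(-\e^{1-\e})\approx16.4\%$ in both holdings.

\begin{proof}
Fix $\pi=\e^{-z}$, put $\nu=\la\pi H'(\pi)$, and let $k\le\rho$ be optimal in \eqref{eq:H}. If $\eta\ge0$ is progressive and $\int_0^T\eta\le A$ for a constant $A$, then $k+\eps\eta$ is feasible for the budget $z+\eps A$. Letting $\eps\downarrow0$ and using monotone convergence,
\begin{equation}\label{eq:foc}
\la\E\int_0^T\e^{-\rho t}(\rho/k_t-1)\,\eta_t\,dt\le\nu A .
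\end{equation}
Take $\eta=k\e^{K}$ and $A=\e^z-1$. The left side becomes $\la\E[1-\e^{K_T-\rho T}]$. Since $K_T\le\min(z,\rho T)$, we obtain $\la\E(\pi-\e^{-\rho T})^+\le(1-\pi)\nu$. This is $\nu^{\rm ann}\le\nu$, or equivalently $q\le q^{\rm ann}$.

Now let $\nu>0$. Deterministic choices of $\eta$ in \eqref{eq:foc} give $w(t)\bigl(\E[\rho/k_t\mid T>t]-1\bigr)\le\nu$ for almost every $t$ with $w(t)>0$. By Jensen's inequality, $\E[k_t/\rho\mid T>t]\ge w/(w+\nu)$. The plans $(1+\eps)k$ are feasible for the budgets $(1+\eps)z$, with $\eps$ of either sign. Differentiating at $\eps=0$ gives
\[
\nu z=\int_0^\infty\rho w(t)\bigl(1-\E[k_t/\rho\mid T>t]\bigr)\,dt\le\nu\,z(\nu),
\]
with $z(\nu)$ as in \eqref{eq:z}. Hence $q\ge q^{\rm sil}$.

Because $\nu\ge\nu^{\rm ann}$, the difference $H-H^{\rm ann}$ is nondecreasing from $0$. It remains to bound its limit as $y=1-\pi\downarrow0$. Put $s_0=\e^{1-\e}$ and $f(s)=1/(\e\max\{s,s_0\})$, so that $\int_0^1f=1$. The function
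\[
\varphi(s)\triangleq-s\log s-\int_0^s\log f
\]
equals $s\log(\e s_0/s)\le s_0$ on $[0,s_0]$ and equals $s_0$ on $[s_0,1]$. Uniformly in $s$ we have $\Phi_s(y,1)=s\log(y/s)+U(s,1)+O(y)$. The plan $c=yf$ therefore gives
\[
H-H^{\rm ann}\le\E\varphi(\tau)+O(y)\le s_0+O(y).
\]
For sharpness, take the silent freeze with $\PP(\tau>s)=\e s_0f(s)$ for $s<1$. The terminal payoff is $\E U(\tau,1)+O(y)$ for every plan. The running payoff $\e s_0\int_0^1f\log c$ is maximized by $c=yf$. So the limit equals $\E\varphi(\tau)$, which is $s_0$ because $\tau\ge s_0$.
\end{proof}

\section{HARA Utility of Consumption}\label{sec:hara}
Let $\gamma\ne0$. We insert $V^0=b\,u$ and the frozen value $\kappa^{-R}\Phi$ into the Bellman equation of the liquid regime. Optimal consumption is $b^{-1/R}x$, and the equation becomes
\begin{equation}\label{eq:bellman}
\sup_{0<\pi<1}\Bigl\{b\bigl[(\mu-r)\pi-\tfrac R2\sigma^2\pi^2\bigr]+\la\kappa^{-R}\Phi(1-\pi,1)\Bigr\}=\frac{(R\kappa+\la)b-Rb^{-\gamma/R}}\gamma ,
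\end{equation}
where $\Phi$ itself depends on $b$. We call $(\pi^*,b)$ an \emph{interior solution} if $b>0$ satisfies \eqref{eq:bellman} and the supremum is attained at a point $\pi^*<\hat\pi$. Such a pair records the fractions of wealth invested and consumed by an agent who holds some stock, but less than she would without freezes. The next result is a statement about solutions of \eqref{eq:bellman}; we do not prove a verification theorem for $\gamma\ne0$.

\begin{thm}\label{thm:hara}
Fix $\gamma\in(-\infty,1)\setminus\{0\}$, $r$, and $\rho>\max(0,\gamma r)$. Suppose that two silent mechanisms have a common interior solution for every $(\mu,\sigma^2)$ in a set of positive Lebesgue measure. Then they have the same $\la$ and the same law of $T$.
\end{thm}

There is no analogue of \eqref{eq:MK} to invert here. Instead we continue the data analytically to the limit in which wealth after the freeze is valued very highly. The problem linearizes in that limit, and a generalized Stieltjes transform appears.

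\begin{proof}
{\it Step 1: the demand for cash is analytic.} Put
\[
\chi=\kappa^Rb,\qquad A(s)=\la\PP(\tau>s),\qquad\Gamma(dv)=\la(1-v)^R\,\PP(\tau\in dv),
\]
and let $s^*$ be the essential supremum of $\tau$. Then $\la\Phi(y,x)$ is the supremum of
\[
J(c)=\int_0^{s^*}A(s)u(c_s)\,ds+\chi\int u\Bigl(x-\int_0^vc\Bigr)\,\Gamma(dv)
\]
over deterministic plans with $\int_0^{s^*}c\le y$. For $\nu,\chi>0$ consider the system
\begin{equation}\label{eq:volterra}
Y(s)=\int_s^1\Bigl(\frac{A(v)}{P(v)}\Bigr)^{1/R}dv,\qquad P(s)=\nu+\chi\int_{(s,1]}(1+Y(v))^{-R}\,\Gamma(dv).
\end{equation}
This is a backward Volterra equation for $Y$ in $C[0,1]$, and it is Lipschitz on $\{Y\ge0\}$ because $P\ge\nu$. Picard iteration gives a unique nonnegative solution. Near that solution the equation is analytic in $(Y,\nu,\chi)$. Its derivative in $Y$ is the identity minus a Volterra operator, hence invertible. By the analytic implicit function theorem, $Y$ is real-analytic in $(\nu,\chi)\in(0,\infty)^2$. Write $y(\nu,\chi)=Y(0)$.

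Let $y=y(\nu,\chi)$, $x=1+y$ and $c=(A/P)^{1/R}$. Then $Au'(c)=P$ on $[0,s^*)$, and $x-\int_0^vc=1+Y(v)$. For any other plan $c'$, concavity and Fubini's theorem give
\[
J(c')-J(c)\le\int_0^{s^*}P\,(c'-c)\,ds-\int_0^{s^*}(P-\nu)(c'-c)\,ds=\nu\Bigl(\int_0^{s^*}c'\,ds-y\Bigr).
\]
So $c$ is optimal, $\Phi(y,1+y)$ is analytic in $(\nu,\chi)$, and $\la\,\partial_y\Phi=\nu$ at the point $(y,1+y)$. By Theorem \ref{thm:mix} and \eqref{eq:Phis}, the value of $\la\,\partial_y\Phi$ at $(y,1+y)$ is strictly decreasing in $y$ wherever it is positive. Hence $y(\nu,\chi)$ is the only cash level at which it equals $\nu$.

{\it Step 2: the data determine $y(\cdot,\cdot)$.} The function $\partial_y\Phi$ is homogeneous of degree $-R$. So the first-order condition at an interior solution says that
\begin{equation}\label{eq:data}
y(\nu,\chi)=\frac{1-\pi^*}{\pi^*},\qquad\text{where }\ \nu=\chi(\pi^*)^R(\mu-r-R\sigma^2\pi^*)>0 .
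\end{equation}
Thus each common solution gives a point of the set $E$ on which the functions $y$ of the two mechanisms agree.

For the first mechanism, $(\nu,\chi)$ determines $\pi^*$, $b$ and $\Phi(1-\pi^*,1)$ analytically. Equations \eqref{eq:bellman} and \eqref{eq:data} then determine
\[
(\mu-r)\pi^*-\tfrac R2\sigma^2(\pi^*)^2\qquad\text{and}\qquad\mu-r-R\sigma^2\pi^* .
\]
These two linear forms in $(\mu-r,\sigma^2)$ are independent, so $(\mu,\sigma^2)$ is an analytic function of $(\nu,\chi)$. The image of $E$ under this function has positive measure, and therefore $E$ is not null. Two real-analytic functions on $(0,\infty)^2$ that agree on a non-null set are identical.

{\it Step 3: linearization.} Put $D(s)=\Gamma((s,1])$. For the parameters $(\chi\nu,\chi)$, system \eqref{eq:volterra} gives $0\le Y\le(\la/(\chi\nu))^{1/R}$. As $\chi\to\infty$ we thus have $P/\chi\to\nu+D$ uniformly, and
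\[
\lim_{\chi\to\infty}\chi^{1/R}y(\chi\nu,\chi)=\int_0^{s^*}\frac{A(s)^{1/R}}{(\nu+D(s))^{1/R}}\,ds .
\]
Expanding at $\nu=\infty$ yields all moments of the image of $A^{1/R}ds$ under the bounded function $D$, and hence this image itself. Introduce the coordinate $\ell=\int_0^sA^{1/R}$, which runs over an interval $[0,\ell^*)$. As a function of $\ell$, $D$ is nonincreasing and right-continuous, so it is determined by its distribution. The two mechanisms therefore share $\ell^*$ and $D(\ell)$.

{\it Step 4: recovery.} Regard $A$ and $Z=1-s$ as functions of $\ell\in[0,\ell^*)$. They are positive and satisfy
\begin{equation}\label{eq:recover}
A(\ell)=\la-\int_{(0,\ell]}Z^{-R}\,(-dD),\qquad Z(\ell)=1-\int_0^\ell A^{-1/R}\,d\ell' .
\end{equation}
Moreover,
\begin{equation}\label{eq:terminal}
AZ^R-D=\la\E\bigl[(1-s)^R-(1-\tau)^R;\ \tau>s\bigr]\longrightarrow0\qquad\text{as }\ell\uparrow\ell^* .
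\end{equation}
Suppose that $\la_1>\la_2$. If $A_1>A_2$ on $[0,\ell)$, then $Z_1\ge Z_2$ on $[0,\ell]$, and so $A_1(\ell)-A_2(\ell)\ge\la_1-\la_2$. By right-continuity this inequality persists on all of $[0,\ell^*)$. Consequently $Z_1-Z_2$ increases strictly from $0$, and $Z_1$ is bounded away from zero. Then
\[
A_1Z_1^R-A_2Z_2^R\ge(\la_1-\la_2)Z_1^R
\]
is bounded away from zero, contradicting \eqref{eq:terminal}. By symmetry $\la_1=\la_2$. Gronwall's inequality, applied to \eqref{eq:recover} on compact subintervals, now gives $A_1=A_2$ and $Z_1=Z_2$. Hence the functions $s\mapsto\la\PP(\tau>s)$ coincide.
\end{proof}

\section{Examples}\label{sec:examples}
We return to log utility. In the model of LM, $T$ is exponential with rate $\la_{10}$. Put $a=1+\la_{10}/\rho$. Then $\xi$ is the constant $1/a$ on $(0,\la)$, and \eqref{eq:MK} gives $\nu=\la\pi^a/(1-\pi^a)$, in agreement with their solution. By \eqref{eq:implied}, the implied announced mechanism has
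\[
\la'\PP(T'\ge t)=\la\,\frac d{d\pi}\Bigl[\frac{\pi^a(1-\pi)}{1-\pi^a}\Bigr]_{\pi=\e^{-\rho t}},\qquad\la'=\frac{a+1}{2a}\,\la,\qquad\E\tau'=\frac2{a+1}.
\]

Their base case is $\rho=r=0.05$, $\mu=0.075$, $\sigma=1/6$, $\la=0.1$ and $\la_{10}=2$, so that $a=41$. The agent faces a silent freeze once per ten liquid years, lasting six months on average. At every value of $\mu$ she invests, and fares, exactly as if she faced announced freezes at rate $0.0512$ with $\E\tau'=1/21$. That is roughly one freeze in twenty years, lasting about a year. If instead the \emph{true} exponential durations were announced, we would have $\nu=\la\pi^a/(a(1-\pi))$. Her holding would rise from $0.879$ to $0.892$, against $\hat\pi=0.9$. By Proposition \ref{prop:news}, every other flow of news leads to a holding between these two values.

Next consider $q(\nu)=\min\{\nu,(1+\nu)/2\}$. By Theorem \ref{thm:all}, this is the curve of announced freezes that are permanent at rate $1$ and last $(\log2)/\rho$ at rate $2$. At $\nu=\frac12,1,3$ the ratio $\nu/q$ equals $1,1,\frac32$, which violates concavity. By Corollary \ref{cor:finite}, these three observations rule out every silent mechanism, whatever its frequency and duration law.

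\begin{rem}
The concavity in Theorem \ref{thm:all} can also separate freezes from crashes. Restore the price drop $L\in(0,1)$ of LM and suppose that $\la_{10}>\rho$. Their first-order condition gives
\[
\nu=\frac{\la L\pi}{1-\pi L}+O(\pi^a)=\la Lq-\la L(1-L)q^2+o(q^2)\qquad\text{as }q\downarrow0 .
\]
This function is not convex. So no mechanism of Section \ref{sec:market} reproduces that demand curve.
\end{rem}

\section{Conclusion}\label{sec:conclusion}
We have treated the liquidity freeze model as an inverse problem. For the log investor, freezes with arbitrary news explain exactly the concave demand curves with a rising asymptote. Silent freezes explain exactly the operator concave curves with a simple pole at infinity. The curve always determines welfare and a unique implied law of announced freezes. Once silence is assumed, it determines the true law as well. The mixture representation, and identification under silence at the level of the Bellman equation, extend to power utility.

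Our results rely on the frozen stock earning the riskless rate, and the remark above shows that price jumps change the class of possible curves. It would be interesting to describe that larger class, and to find a counterpart of Theorem \ref{thm:silent}(c) for $\gamma\ne0$. The identification under silence uses analytic continuation, and we have not addressed its stability under noisy data.

\appendix
\section*{Proof of Theorem \ref{thm:mix}}
We work in the clock $s$ and keep the notation $\mathcal G_s$ for the filtration.

{\it Step 1: property (N) gives a mixture.} Let $N$ be as in (N) and put $g(p)=N(p,1)$ for $p\ge1$. Then $g$ is convex and nondecreasing, so
\[
g(p)=g(1)+\int_{[1,\infty)}(p-v)^+\varrho(dv)
\]
for a measure $\varrho$. Since $g(p)/p=N(1,1/p)$ is nonincreasing, we have $\int v\,\varrho(dv)\le g(1)$. Let $\tilde G$ be the image of $v\varrho(dv)$ under $v\mapsto1/v$, with an atom added at $0$ to make the total mass $g(1)$. Then $g(p)=\int_{[0,1]}\max(vp,1)\,\tilde G(dv)$, and $\tilde G$ is determined by the values of $g$ for $p>1$. (This is the familiar representation of a bivariate Pickands dependence function.)

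The map $s\mapsto(s/(s+d(s)))^R$ is a homeomorphism of $[0,1]$, and $s+d(s)$ is bounded away from $0$ and $\infty$. By \eqref{eq:Phis}, every $\Psi$ with property (N) therefore satisfies
\begin{equation}\label{eq:Dmix}
\D\Psi=\int\D\Phi_s\,G(ds)
\end{equation}
for a finite measure $G$. Any finite measure satisfying \eqref{eq:Dmix} is determined by $\Psi$, which proves the uniqueness in the theorem.

{\it Step 2: finite trees.} A \emph{tree of order $n$} is a sequence of finite $\sigma$-fields $\mathcal H_0\subset\dots\subset\mathcal H_n$ with $\{\tau\le j/n\}\in\mathcal H_j\subset\mathcal G_{j/n}$. Define $\Phi^{\mathcal H}$ as in \eqref{eq:Phi}, with three changes:
\begin{itemize}
\item $\tau$ is replaced by $\tau_n=\lceil n\tau\rceil/n$;
\item the plan equals an $\mathcal H_j$-measurable value $c_j$ on $[j/n,(j+1)/n)$;
\item total spending is strictly less than $y$.
\end{itemize}
The terminal payoffs $U(j/n,x)$ have property (N), with $N(p)=d(j/n)^Rp_2$. Backward induction on the tree alternates finite averages with the operation of Lemma \ref{lem:step} for $\delta=1/n$. Hence $\Phi^{\mathcal H}$ has property (N).

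{\it Step 3: approximation.} Fix $0<y<x$. Terminal wealth always lies in $[x-y,x]$, and $U$ is uniformly continuous on $[0,1]\times[x-y,x]$. A tree plan stopped at $\tau$ is admissible in \eqref{eq:Phi}. Stopping loses at most $u(ny)^+/n\to0$ of running utility and does not lower terminal wealth. Thus $\Phi^{\mathcal H}(y,x)\le\Phi(y,x)+o(1)$ as $n\to\infty$, uniformly over trees of order $n$.

Conversely, take a plan $c$ with finite payoff and replace it by $(1-\eps)\min(c,1/\eps)+\eps y/2$. By Fatou's lemma, nothing is lost in the limit $\eps\downarrow0$. So we may assume that $0<\underline c\le c\le\bar c<\infty$ and $\int_0^\tau c\le y'<y$ for constants $\underline c$, $\bar c$, $y'$. Put $c_0=\underline c$. For $j\ge1$, let $c_j$ be the average of $c$ over $[(j-1)/n,j/n)$, rounded down to the grid $\underline c+\mathbb Z/n$. These variables and the events $\{\tau\le j/n\}$ generate a tree.

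Since $\tau_n-1/n<\tau$, the new plan spends at most $\int_0^\tau c+\underline c/n$, which is less than $y$ for large $n$. By Jensen's inequality it loses $O(1/n)$ of running utility, and it loses $o(1)$ of terminal utility. Enlarging a tree of order $n$ can only raise its value. A diagonal argument therefore gives trees $\mathcal H^i$ with $\Phi^{\mathcal H^i}\to\Phi$ on a countable dense set. Finite concave functions that converge on a dense subset of an open convex set converge locally uniformly \citep[Theorem 10.8]{Rock}. So the convergence holds everywhere.

{\it Step 4: passage to the limit.} Integrating \eqref{eq:Dmix}, we have for $\eps>0$
\[
\Phi^{\mathcal H^i}(y+\eps,x+\eps)-\Phi^{\mathcal H^i}(y,x)=\int\bigl[\Phi_s(y+\eps,x+\eps)-\Phi_s(y,x)\bigr]\,G_i(ds).
\]
The integrand is continuous and strictly positive in $s\in[0,1]$. So the masses of the $G_i$ are bounded, and a subsequence converges weakly to some $G$. It follows that $\Delta=\Phi-\int\Phi_s\,G(ds)$ depends only on $x-y$. By scaling, there is a constant $C$ such that
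\[
\Delta=C\,u(x-y)\quad(\gamma\ne0),\qquad\Delta=\bigl(1-G([0,1])\bigr)\log(x-y)+C\quad(\gamma=0).
\]
At $x=1$, both terms in the definition of $\Delta$ are concave and nondecreasing in $y$, hence Lipschitz on $[\frac12,1)$. The function $u(1-y)$ is not. So $C=0$ if $\gamma\ne0$, and $G([0,1])=1$ if $\gamma=0$.

For $\gamma=0$, the plan $c\equiv y$ and Jensen's inequality give
\begin{equation}\label{eq:bounds}
\E[\tau]\log y\le\Phi(y,1)\le\min\{0,\ \E[\tau]\log y+\log2\}.
\end{equation}
The same bounds hold for $\Phi_s$ with $s$ in place of $\E\tau$. Letting $y\uparrow1$ shows that $C=0$. Letting $y\downarrow0$ shows that $\int s\,G(ds)=\E\tau$. \qed

\section*{Proof of Proposition \ref{prop:verify}}
The function $H$ is convex. By \eqref{eq:bounds}, it is continuous at $0$ and tends to infinity at $1$. So $\zeta$ has a unique maximizer $\pi^*\in[0,1)$. For any strategy, It\^o's formula for $\log X$ and Fubini's theorem give
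\begin{align*}
\rho\,\E\int_0^\infty\e^{-\rho t}\log(k_tX_t)\,dt={}&\log(\rho x)+\frac r\rho-1-\E\int_0^\infty\rho\e^{-\rho t}\psi(k_t/\rho)\,dt\\
&+\E\int_0^\infty\e^{-\rho t}1_{\{M_t=0\}}\bigl[(\mu-r)\pi_t-\tfrac12\sigma^2\pi_t^2\bigr]\,dt .
\end{align*}
This includes the case where both sides are $-\infty$. Indeed, with $K_t=\int_0^tk$ we have $\log k-K\le k\e^{-K/2}-K/2$ and $\int_0^\infty k\e^{-K/2}\,dt\le2$.

Let $\vartheta_n$ be the start of the $n$th freeze, and condition on the history up to that time. By \eqref{eq:budget} and \eqref{eq:H}, this freeze contributes at least $\E[\e^{-\rho\vartheta_n}H(\pi_{\vartheta_n})]$ to the $\psi$-integral. Onsets have intensity $\la1_{\{M_{t-}=0\}}$ and $\pi$ is predictable, so these lower bounds sum to $\la\E\int_0^\infty\e^{-\rho t}1_{\{M_t=0\}}H(\pi_t)\,dt$. Liquid spells contribute a nonnegative amount. The last two terms of the display thus add up to at most
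\[
\E\int_0^\infty\e^{-\rho t}1_{\{M_t=0\}}\zeta(\pi_t)\,dt\le\zeta(\pi^*)\,I,\qquad I\triangleq\E\int_0^\infty\e^{-\rho t}1_{\{M_t=0\}}\,dt .
\]
Equality holds if $\pi_t=\pi^*$ and $k_t=\rho$ in liquid spells and the minimizer of \eqref{eq:H} is used in each freeze. Finally, splitting $\int_0^\infty\rho\e^{-\rho t}dt=1$ between the two regimes gives $\rho I+\la I\,\E\tau=1$. \qed

\end{document}
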